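# CONVEX PROGRAMS WITH $m$ REVERSE CONVEX CONSTRAINTS: A SQUARE ROOT LAW FOR FIXED DIMENSION AND HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper is concerned with the amount of information needed to solve globally the problem

$$\text{(P)}\qquad \text{Minimize } f(x),\ \text{ s.t. } x\in B,\ h(x)\le 0,\ g_1(x)\le 0,\dots,g_m(x)\le 0,$$

where $B$ is a cube in $R^n$, the functions $f,h$ are convex, and $g_1,\dots,g_m$ are concave. Each of the last $m$ constraints is *reverse convex*: it removes an open convex set.

Early work on such constraints includes Ueing [14] and Hillestad and Jacobsen [7]. For $m=1$, Tuy [12] gave an outer approximation method that converges under a stability condition. Thach [11] dispensed with stability. His main theorem [11, Theorem 2] asserts that a lexicographic outer approximation method either stops at an optimal solution or generates a sequence whose cluster points are all optimal. Besides feasibility and boundedness, it assumes that the convex constraint set has an interior point, that the reverse convex constraint is essential, and that its function is strictly concave. A variant replaces strict concavity by linearity of $f$. Several constraints are handled by merging them into one in $R^{n+1}$.

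The convergence theory has since been developed by Tuy [13], by Bigi, Frangioni and Zhang [2] and, for nonregular problems, by Zhang [15]. To our knowledge these works do not bound the cost of reaching a given accuracy. The closest quantitative result we know is that of Pirani [10], for minimizing a difference of convex functions over a given compact set. There $O(\varepsilon^{-d/2})$ cuts suffice if the first component is smooth and curved in $d\le n$ directions. That result does not treat reverse convex constraints, and its sharpness is proved only for uniform approximation.

Our purpose is to obtain Thach's convergence conclusion for any number of constraints, assuming only a feasible point in a given cube, and to find its cost. We count the *evaluations* of individual functions (value and subgradient), and also the distinct *trial points* at which they are made. The second count is the relevant one when a single simulation at $x$ delivers all the constraints.

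Fix $n\ge2$, and normalize the cube and the Lipschitz constants. We give a randomized method that always finds a point which is feasible and optimal to within $\varepsilon$. If $\varepsilon$ is small and $m^n\log^2(1/\varepsilon)\le\varepsilon^{-(n-1)/2}$, it uses on average

$$O\big(\sqrt m\,\varepsilon^{-(n-1)/2}\big)\ \text{ trial points}\qquad\text{and}\qquad O\big(m\,\varepsilon^{-(n-1)/2}\big)\ \text{ evaluations}.$$

In this range no method, even a randomized one, can improve either order. For $m=1$ the exponent is the one suggested by polytope approximation [5]. The main point is the dependence on $m$: to handle $m$ unrelated constraints, one needs only about $\sqrt m$ times as many trial points as for one.

Section 2 reduces the search to the boundary of a polytope and a finite list of points. Section 3 shows how several convex functions can share their trial points. The method is described in Section 4 and analysed in Section 5. Section 6 gives a deterministic version for linear objectives, and Section 7 compares the results with [11]. The examples proving the lower bounds are in the Appendix.

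## 2. REDUCTION TO A BOUNDARY AND A FINITE LIST

Throughout, $n\ge2$ is fixed, and all constants, including those in $O(\cdot)$, depend only on the dimension. We write $|\cdot|$ for the Euclidean norm, $U$ for its closed unit ball, and $g=\max_{1\le i\le m}g_i$. We assume:

(i) $B=[0,1]^n$, and (P) has a feasible point;

(ii) $f,h,g_1,\dots,g_m$ are $1$-Lipschitz on $R^n$.

Condition (ii) is only a normalization (see Remark 1). Let $\alpha$ be the optimal value. An *$\varepsilon$-solution* is a point $x\in B$ with

$$h(x)\le\varepsilon,\qquad g(x)\le\varepsilon,\qquad f(x)\le\alpha+\varepsilon .$$

An evaluation returns the value and one subgradient (for $g_i$, a supergradient) of one function at one point of $R^n$. Computations on data already obtained are not counted.

Our first proposition rests on an idea of Ueing [14]: candidates for optimality can be found by reversing some constraints and solving convex programs (see also [3], [7]). We need a form that requires no regularity and serves all polytopes at once.

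**PROPOSITION 1.** *Let $g_0$ be a known $1$-Lipschitz affine function, $s\in R$ and $0<\eta\le1$. With $O(m^n\log(2/\eta))$ evaluations one can compute a set $Z(s,\eta)\subset B$ of $O(m^n)$ points with the following property. For every polytope $S\subset B$ and every $u\in S$ with $g(u)\le s$, there is $x^*\in S$ such that*

$$g(x^*)\le s+\eta,\qquad g_0(x^*)\le g_0(u)+\eta, \tag{1}$$

*and either $x^*\in\partial S$ or $\operatorname{dist}(x^*,Z(s,\eta))\le\eta$.*

*Proof.* Put $\theta=\eta/n$, $\tau=\theta\eta^2$, and

$$G_0(x)=g_0(x)-\theta|x|^2,\qquad G_i(x)=g_i(x)-s-\theta|x|^2\quad(1\le i\le m).$$

For each $I\subset\{1,\dots,m\}$ with $|I|\le n$ consider the convex program

$$(R_I)\qquad\text{Maximize } G_0(x),\ \text{ s.t. } x\in B,\ G_i(x)\ge0\ \ (i\in I).$$

Its data are $3$-Lipschitz on $B$. If it is feasible, the method of centres of gravity [9] finds in $O(\log(2/\tau))$ steps a point $z_I\in B$ with $G_i(z_I)\ge-\tau$ $(i\in I)$ and $G_0(z_I)\ge\max(R_I)-\tau$. No constraint qualification is needed, since the points with these properties include a cube of side $\tau/(3\sqrt n)$. Run the method for this number of steps on every $(R_I)$, and let $Z(s,\eta)$ consist of the points obtained.

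Given $S$ and $u$, let $x^*$ minimize $G_0$ over $\{x\in S: G_i(x)\le0,\ 1\le i\le m\}$. This set contains $u$, and $0\le\theta|x|^2\le\eta$ on $B$, so (1) holds.

Suppose that $x^*\in\operatorname{int}S$. Let $I^*$ consist of $0$ and the indices $i\ge1$ with $G_i(x^*)=0$. For $i\in I^*$ take a supergradient $p_i$ of $G_i$ at $x^*$, so that

$$G_i(x)\le G_i(x^*)+\langle p_i,x-x^*\rangle-\theta|x-x^*|^2\qquad(x\in R^n). \tag{2}$$

The convex hull of these $p_i$ contains $0$. Otherwise some $v$ would satisfy $\langle p_i,v\rangle<0$ for all $i\in I^*$, and a short step along $v$ would contradict the choice of $x^*$.

If $p_0\ne0$, the ray from $p_0$ through $0$ leaves this hull through a face of dimension at most $n-1$. In all cases, therefore, Carathéodory's theorem gives $I\subset I^*\setminus\{0\}$ with $|I|\le n$, and weights $\lambda_i\ge0$ $(i\in I\cup\{0\})$ of sum $1$, such that $\sum\lambda_ip_i=0$. Since $x^*$ is feasible for $(R_I)$, (2) yields

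$$-\tau\le\sum_{i\in I\cup\{0\}}\lambda_i\big(G_i(z_I)-G_i(x^*)\big)\le-\theta|z_I-x^*|^2 .$$

Thus $|z_I-x^*|\le\eta$. □

The polytopes will come from the convex part of the problem. The next construction combines ellipsoidal rounding [6] with adaptive inner and outer approximation of the kind studied in [8]. We use John's theorem (see [6]): every convex body in $R^n$ lies between $w+E$ and $w+nE$ for some point $w$ and some ellipsoid $E$ centred at $0$.

**PROPOSITION 2.** *Let $Q$ be a cube of side $\ell\ge\eta>0$, and let $F$ be convex and $1$-Lipschitz. With $O((\ell/\eta)^{(n-1)/2})$ evaluations of $F$ one can construct a polytope $S$, possibly empty, such that*

$$\{x\in Q:F(x)\le0\}\subset S\subset\{x\in Q:F(x)\le2\eta\}. \tag{3}$$

*Proof.* Let $A=\{x\in Q:F(x)\le\eta\}$. An evaluation at $z\in Q$ either shows that $z\in A$, or gives a *cut*, that is, a linear inequality valid on $A$ and violated by $z$. If $F(u)\le0$ for some $u\in Q$, then $A$ contains a cube of side $\eta/\sqrt n$.

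Start with $S=Q$. Take $w+E\subset S\subset w+nE$, let $a_1,\dots,a_n$ be the semi-axis vectors of $E$, and test the $2n$ points $w\pm a_j/2$. If one of them, $z$, is not in $A$, add its cut to $S$ and repeat. The cut removes at least half of $z+E/2\subset S$, hence at least the fraction $\frac12(2n)^{-n}$ of the volume of $S$. After $O(\log(2\ell/\eta))$ rounds, either $\operatorname{vol}S<(\eta/\sqrt n)^n$ and we return the empty set, or all $2n$ points lie in $A$.

In the latter case let $K$ be their convex hull. Pass to affine coordinates in which $w=0$ and $E=2\sqrt n\,U$. Then

$$U\subset K\subset A\subset S\subset\varrho U,\qquad \varrho=2n^{3/2}.$$

We proceed in phases with $\delta=\varrho/2,\varrho/4,\dots$, each beginning with $S\subset(1+2\delta)K$. As long as there is $y\in S\setminus(1+\delta)K$, test $z=y/(1+\delta/2)$. There are two cases.

1) $z\in A$. Replace $K$ by $\operatorname{conv}(K\cup\{z\})$. Before this replacement, $z\notin(1+t)K\supset K+tU$ for $t=\delta/(2+\delta)$. Hence $\operatorname{dist}(z,K)\ge\delta/(2+\varrho)$.

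2) $z\notin A$. Add the cut, written as $\langle p,x\rangle\le1$, to $S$. The polar $S^\circ$ is thereby replaced by $\operatorname{conv}(S^\circ\cup\{p\})$. Since $\langle p,y\rangle>1+\delta/2$ and $|y|\le\varrho$, the distance from $p$ to the old polar is at least $\delta/(2\varrho)$.

If a point $z$ has distance at least $t\in(0,1]$ from a compact convex set $M$, then $z+U$ has a cap of height $t$ outside $M+U$. So every step increases $\operatorname{vol}(K+U)+\operatorname{vol}(S^\circ+U)$ by at least a constant times $\delta^{(n+1)/2}$. During a phase, both $K$ and $S^\circ$ stay inside the $(1+2\delta)$-fold dilates of their initial values, so the total increase is $O(\delta)$. The phase therefore has $O(\delta^{-(n-1)/2})$ steps.

Stop after the first phase with $\delta\le\eta/(\ell\sqrt n)$. In the original coordinates, every point of $S$ is then within $\delta\operatorname{diam}Q\le\eta$ of $K\subset A$, which gives (3). The costs of the phases form a geometric series. □

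## 3. SIMULTANEOUS APPROXIMATION OF CONVEX FUNCTIONS

The square root comes from the following fact.

**PROPOSITION 3.** *Let $c_1,\dots,c_m$ be convex and $1$-Lipschitz on $R^d$, $d\ge1$, and let $0<\eta\le1$. A deterministic procedure, using $O(\sqrt m\,\eta^{-d/2})$ trial points and $O(m\,\eta^{-d/2})$ evaluations, produces piecewise linear convex functions $L_i$ with*

$$c_i-\eta\le L_i\le c_i\quad\text{on }[0,1]^d .$$

The proof uses a reciprocity between the volumes of primal and dual regions: large regions are easy to hit, and small ones are few because their duals are large. This idea is due to Arya, da Fonseca and Mount [1], who applied it, with Macbeath regions, to a single known convex body. Here the large regions of all $m$ functions share one sample. Moreover, the functions are unknown, so their regions must be predicted from coarser models.

Put $\Omega_\delta=[-\delta,1+\delta]^d$ for $0<\delta\le1$. Consider one function $c$, and a maximum $L$ of finitely many of its supporting affine functions such that

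$$c-L\le\delta\quad\text{on }\Omega_\delta . \tag{4}$$

For $x\in\Omega_{\delta/2}$ and $p\in R^d$ define

$$\Gamma(x,p)=\max_{y\in\Omega_\delta}\{L(x)+\langle p,y-x\rangle-L(y)\},\qquad \Sigma(x)=\{p:\Gamma(x,p)\le\delta\}.$$

The function $\Gamma(x,\cdot)$ is convex and nonnegative, and it vanishes at a fixed subgradient $p_x\in\partial L(x)$. Directly from the definition,

$$\Gamma(x,q)+\Gamma(x',p)=\Gamma(x,p)+\Gamma(x',q)+\langle q-p,x'-x\rangle . \tag{5}$$

Taking $y=x+\delta p/(2|p|)$ shows that $\Sigma(x)\subset3U$. Since $\operatorname{diam}\Omega_\delta\le3\sqrt d$, the set $\Sigma(x)$ contains the ball of radius $\delta/(3\sqrt d)$ about $p_x$. By John's theorem,

$$a(x)+E(x)\subset\Sigma(x)\subset a(x)+dE(x)$$

for a point $a(x)$ and an ellipsoid $E(x)$ centred at $0$. Thus $E(x)$ contains the ball of radius $\delta/(3d^{3/2})$ about $0$. Introduce the norm

$$\|v\|_x=\delta^{-1}\max\{\langle e,v\rangle:e\in E(x)\}.$$

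Its unit ball $T(x)=\delta E(x)^\circ$ satisfies

$$T(x)\subset3d^{3/2}U,\qquad \operatorname{vol}T(x)\cdot\operatorname{vol}E(x)=\delta^d(\operatorname{vol}U)^2. \tag{6}$$

If $t\ge1$ and $\Gamma(x,q)\le t\delta$, then by convexity both $p_x$ and $p_x+(q-p_x)/t$ lie in $\Sigma(x)$. Their difference lies in $2dE(x)$. Hence

$$\Gamma(x,q)\le t\delta,\ \ t\ge1\quad\Longrightarrow\quad|\langle q-p_x,v\rangle|\le2d\,t\delta\,\|v\|_x\ \text{ for all } v. \tag{7}$$

Set $\lambda=1/(10d)$.

**LEMMA 1.** *If $x\in\Omega_{\delta/2}$, $y\in x+\lambda T(x)$ and $q\in\partial c(y)$, then*

$$\Delta:=c(x)-c(y)-\langle q,x-y\rangle\le\delta/2 .$$

*Proof.* Take $q'\in\partial c(x)$. From $L\le c$, (4) and the subgradient inequality we get $\Gamma(x,q)\le\Delta+\delta$ and $\Gamma(x,q')\le\delta$. As $\Delta\ge0$, (7) gives

$$\Delta\le\langle q-q',y-x\rangle\le2d\lambda(\Delta+2\delta)=(\Delta+2\delta)/5 .\qquad\square$$

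**LEMMA 2.** *From $L$ and $\delta$ alone one can determine a finite family $\mathcal T$ of ellipsoids, contained in a cube $\Omega^*$ depending only on $d$, such that every set $x+\lambda T(x)$ with $x\in\Omega_{\delta/2}$ contains a member of $\mathcal T$, and*

$$\sum_{T\in\mathcal T}\frac1{\operatorname{vol}T}=O(\delta^{-d}). \tag{8}$$

*Proof.* Choose a maximal set $X\subset\Omega_{\delta/2}$ for which the ellipsoids $a(x')+\frac12E(x')$, $x'\in X$, are pairwise disjoint. They lie in $3U$ and their volumes are bounded below. Hence $X$ is finite and

$$\sum_{x'\in X}\operatorname{vol}E(x')=O(1). \tag{9}$$

Let $x\in\Omega_{\delta/2}$. By maximality there are $x'\in X$ and a point $p$ common to $a(x)+\frac12E(x)$ and $a(x')+\frac12E(x')$. For $e\in E(x')$ put $q=p+e/2$. Then $p\in\Sigma(x)$ and $q\in\Sigma(x')$, so (5) gives $0\le2\delta+\frac12\langle e,x'-x\rangle$. By this and the symmetric argument,

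$$\|x-x'\|_{x'}\le4,\qquad\|x-x'\|_x\le4 . \tag{10}$$

Now let $e\in E(x)$ and $q_\pm=p\pm e/2\in\Sigma(x)$. By (5), with $x$ and $x'$ interchanged, and by (10),

$$\Gamma(x',q_\pm)\le\Gamma(x',p)+\Gamma(x,q_\pm)+\tfrac12|\langle e,x-x'\rangle|\le4\delta .$$

Applying (7) at $x'$ to $q_+$ and $q_-$ gives $\langle e,v\rangle\le16d\,\delta\|v\|_{x'}$. That is,

$$T(x')\subset16d\,T(x). \tag{11}$$

Put $\mu=\lambda/(32d)$. For each $x'\in X$ cover $x'+4T(x')$ by $O(1)$ translates of $\mu T(x')$ centred in that set, and let $\mathcal T$ consist of all these translates. By (10), one of the translates belonging to $x'$ contains $x$. It lies in $x+2\mu T(x')$, hence in $x+\lambda T(x)$ by (11). Finally, (6) provides $\Omega^*$, and (6) with (9) gives (8). □

*Proof of Proposition 3.* Evaluating all the functions on a $\frac12$-net of $\Omega_1$ gives models satisfying (4) with $\delta=1$. Suppose that all $m$ models satisfy (4) for some $\delta$, and let $\mathcal T_1,\dots,\mathcal T_m$ be their families from Lemma 2.

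Let $y_1,y_2,\dots$ be independent and uniform in $\Omega^*$. The first $N$ points miss an ellipsoid $T$ with probability at most

$$\exp(-N\operatorname{vol}T/\operatorname{vol}\Omega^*)\le\frac{\operatorname{vol}\Omega^*}{N\operatorname{vol}T}.$$

Let $M(N)$ be the number of pairs $(i,T)$, $T\in\mathcal T_i$, that they miss. By (8), $M(N)$ has mean $O(m\delta^{-d}/N)$. Take

$$N_0=\lceil\delta^{-d/2}\rceil,\qquad N_1=\lceil\sqrt m\,\delta^{-d/2}\rceil .$$

By Markov's inequality, some sequence satisfies both

$$M(N_0)=O(m\,\delta^{-d/2}),\qquad M(N_1)=O(\sqrt m\,\delta^{-d/2}).$$

The families $\mathcal T_i$ are known, so such a sequence can be fixed without any evaluation.

Evaluate every $c_i$ at $y_1,\dots,y_{N_0}$. For each pair $(i,T)$ missed by these points, evaluate $c_i$ at one point of $T$, chosen among $y_1,\dots,y_{N_1}$ whenever possible. This takes at most $N_1+M(N_1)$ trial points and $mN_0+M(N_0)$ evaluations. Add the new supporting functions to the models. By Lemmas 1 and 2, the models now satisfy (4) with $\delta/2$ in place of $\delta$. We repeat until $\delta\le\eta$ and sum the two geometric series. □

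## 4. SOLUTION METHOD

The three propositions combine into the basic step of the method. Cubes are understood to be parallel to the axes.

**PROPOSITION 4.** *Let $g_0,s,\eta$ be as in Proposition 1, and suppose that $Z(s,\eta)$ and the values of $g$ on it are known. Let $Q\subset B$ be a cube of side $\ell\ge\eta$, and let $F$ be convex and $1$-Lipschitz. Using $O(\sqrt m\,(\ell/\eta)^{(n-1)/2})$ trial points and $O(m(\ell/\eta)^{(n-1)/2})$ evaluations, one can construct a compact set $W\subset Q$ such that:*

*a) $F\le2\eta$ and $g\le s+3\eta$ on $W$;*

*b) if $u\in Q$, $F(u)\le0$ and $g(u)\le s$, then $W$ contains a point $x^*$ with $g_0(x^*)\le g_0(u)+\eta$.*

*Proof.* Construct $S$ by Proposition 2. If $S$ is empty, take $W=\emptyset$. Otherwise we cover $\partial S$ by $2n$ graphs, as in [1]. For each choice of a coordinate and a sign, write $x=(y,t)$, where $t$ is that signed coordinate and $y\in R^{n-1}$, and put

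$$\psi(y)=\min\{t'+\|y-y'\|_1:(y',t')\in S\}.$$

This is a known convex $\sqrt n$-Lipschitz function. Every $x\in\partial S$ has an outer normal which, for one of the $2n$ choices, has the form $(\nu,-1)$ with $\|\nu\|_\infty\le1$. Then $t'\ge t-\|y-y'\|_1$ for all $(y',t')\in S$, so $x=(y,\psi(y))$.

For each graph define

$$c_i(y)=\psi(y)-g_i(y,\psi(y)).$$

Let $(p,\pi)$ be a supergradient of $g_i$ at $(y,\psi(y))$, and let $\sigma\in\partial\psi(y)$. Since $\pi\le1$, we have for all $y'$

$$c_i(y')-c_i(y)\ge(1-\pi)\big(\psi(y')-\psi(y)\big)-\langle p,y'-y\rangle\ge\langle(1-\pi)\sigma-p,\;y'-y\rangle .$$

Hence $c_i$ is convex and $(2\sqrt n+1)$-Lipschitz. An evaluation of $c_i$ at $y$ costs one evaluation of $g_i$ at $(y,\psi(y))$, a point that does not depend on $i$. After rescaling, Proposition 3 with $d=n-1$ gives, at the stated cost, functions $L_i$ such that

$$g_i(y,\psi(y))\le\psi(y)-L_i(y)\le g_i(y,\psi(y))+\eta \tag{12}$$

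for $y$ in the projection of $Q$.

Let $W$ consist of the following points of $S$:

1) those of the form $(y,\psi(y))$, for one of the graphs, with $\psi(y)-L_i(y)\le s+2\eta$ for all $i$;

2) those at distance at most $\eta$ from some $z\in Z(s,\eta)$ with $g(z)\le s+2\eta$.

Property a) follows from (3), (12) and (ii). For b), note that $u\in S$, and take $x^*$ from Proposition 1. If $x^*\in\partial S$, it is of the first kind by (1) and (12). Otherwise it is of the second kind. □

For a nonlinear objective we apply this step to level sets of $f$. Bisection on the level would cost an extra logarithmic factor. To avoid it we adapt Chan's randomized reduction of optimization to decision [4]. Because our tests are inexact, we relax the constraints slightly at each depth and repeat the tests after each recursive call.

Fix an integer $k\ge4$, depending only on $n$, such that

$$\gamma:=1+n\ln k\le\tfrac12(k/2)^{(n-1)/2}. \tag{13}$$

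Given $0<\varepsilon\le\frac12$, put

$$\varepsilon_j=2^{-j}\varepsilon,\qquad s_j=\varepsilon-\varepsilon_j,\qquad\eta_j=\varepsilon_j/(kn).$$

Let $J$ be the least integer with $\sqrt n\,k^{-J}\le\varepsilon_J$. Then $1\le J=O(\log(1/\varepsilon))$, and

$$\eta_j\le k^{-j-1},\qquad3\eta_j<\varepsilon_{j+1}=s_{j+1}-s_j\qquad(0\le j<J). \tag{14}$$

**ALGORITHM 1.**

*Initialization.* For $0\le j<J$ compute $Z(s_j,\eta_j)$, with $g_0=0$, and evaluate $g$ on it. Set the record value $\beta=+\infty$. Execute Search$(B,0)$ and output the record point $\bar x$.

*Search$(Q,J)$.* Evaluate all the functions at the centre $x$ of $Q$. If $h(x)\le\varepsilon$, $g(x)\le\varepsilon$ and $f(x)<\beta$, set $\bar x=x$ and $\beta=f(x)$.

*Search$(Q,j)$ for $j<J$.* Here $Q$ has side $k^{-j}$. Make a list of its $k^n$ closed subcubes of side $k^{-j-1}$.

Step 1. For each cube on the list construct the set $W$ of Proposition 4, with $s=s_j$, $\eta=\eta_j$ and

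$$F=\max\{h-s_j,\ f+\varepsilon_j-\beta\}$$

(the second term is omitted if $\beta=+\infty$). Delete the cubes for which $W=\emptyset$. If the list is now empty, return.

Step 2. Remove from the list a cube $Q'$ chosen uniformly at random, execute Search$(Q',j+1)$, and go to Step 1.

*Remark 1.* Under (ii), all trial points lie in an open ball depending only on $n$. Any finite convex function is Lipschitz on this ball, with a constant that can be bounded from its values at the centre and vertices of a larger cube. Replacing the function by the upper envelope of its supporting affine functions at points of the ball makes it globally Lipschitz, and changes no evaluation there. Hence, after scaling, the algorithm applies to arbitrary finite convex $f,h$ and concave $g_i$, on any cube.

## 5. CONVERGENCE AND COMPLEXITY

**THEOREM 1.** *Assume (i) and (ii), and let $0<\varepsilon\le\frac12$. Whatever its random choices, Algorithm 1 stops with an $\varepsilon$-solution of (P). The expected numbers of trial points and of evaluations are, respectively,*

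$$O\Big(\sqrt m\,\varepsilon^{-(n-1)/2}+m^n\log^2\frac1\varepsilon\Big)\qquad\text{and}\qquad O\Big(m\,\varepsilon^{-(n-1)/2}+m^{n+1}\log^2\frac1\varepsilon\Big). \tag{15}$$

The proof rests on two lemmas. With $\min\emptyset=+\infty$, define

$$w_j(Q)=\varepsilon_j+\min\{f(x):x\in Q,\ h(x)\le s_j,\ g(x)\le s_j\}.$$

Then $w_{j+1}(Q)\le w_j(Q)$ and $w_0(B)=\alpha+\varepsilon$. For a cube $Q'$ tested in Step 1 of Search$(Q,j)$ we have

$$W=\emptyset\ \Longrightarrow\ \beta\le w_j(Q'),\qquad\qquad W\ne\emptyset\ \Longrightarrow\ w_{j+1}(Q')<\beta . \tag{16}$$

The first implication follows from Proposition 4 b). For the second, Proposition 4 a) and (14) show that any $x\in W$ satisfies $h(x)\le s_{j+1}$, $g(x)\le s_{j+1}$ and $f(x)+\varepsilon_{j+1}<\beta$.

**LEMMA 3.** *Search$(Q,j)$ terminates, and on its return $\beta\le w_j(Q)$.*

*Proof.* Let $j=J$, and suppose that $u\in Q$ has $h(u)\le s_J$ and $g(u)\le s_J$. The centre $x$ is within $\varepsilon_J$ of $u$. So $h(x)\le\varepsilon$ and $g(x)\le\varepsilon$, and on return $\beta\le f(x)\le f(u)+\varepsilon_J$.

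For $j<J$ use downward induction. The list shrinks at every Step 2, and $\beta$ never increases. A subcube $Q'$ deleted in Step 1 satisfies $\beta\le w_j(Q')$ by (16). One removed in Step 2 satisfies $\beta\le w_{j+1}(Q')\le w_j(Q')$ after the recursive call. Finally, $w_j(Q)$ is the least of the numbers $w_j(Q')$. □

**LEMMA 4.** *Conditionally on all that precedes it, a call Search$(Q,j)$ with $j<J$ executes Step 2 at most $\gamma$ times on average.*

*Proof.* Let $H_r=1+\frac12+\dots+\frac1r$ and $H_0=0$. We show by induction on $r$ that, if $r$ cubes remain after a Step 1, then the expected number of further Steps 2 is at most $H_r$, whatever the history.

For $r\ge1$, order the cubes by increasing $w_{j+1}$. The rank $t$ of the chosen cube $Q'$ is uniform on $\{1,\dots,r\}$. After the recursive call, $\beta\le w_{j+1}(Q')$ by Lemma 3. By (16), at most $t-1$ cubes survive the next Step 1. The expectation is therefore at most

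$$1+\frac1r\sum_{t=1}^rH_{t-1}=H_r .$$

It remains to note that $H_{k^n}\le\gamma$. □

*Proof of Theorem 1.* By Lemma 3 the algorithm stops with $\beta\le\alpha+\varepsilon<\infty$. So $\bar x$ is defined and is an $\varepsilon$-solution.

The initialization uses $O(m^n\log^2(1/\varepsilon))$ trial points, with $O(m)$ evaluations at each. By Lemma 4, the expected number of calls at depth $j$ is at most $\gamma^j$. A call at depth $j<J$ applies Proposition 4 at most $k^n(k^n+1)=O(1)$ times, with

$$\ell/\eta=k^{-j-1}/\eta_j=n(2/k)^j/\varepsilon\ge1 .$$

A call at depth $J$ costs one point and $m+2$ evaluations, which we charge to its parent. By (13),

$$\sum_{j<J}\gamma^j\big(n(2/k)^j/\varepsilon\big)^{(n-1)/2}\le2(n/\varepsilon)^{(n-1)/2}.$$

Multiplying by $O(\sqrt m)$ and by $O(m)$ gives (15). □

**CONSEQUENCE.** *Assume (i) and (ii), and let $x^r$ be the output for $\varepsilon=2^{-r}$. Every cluster point of $\{x^r\}$ is an optimal solution of (P). The first $r$ terms require on average $O(\sqrt m\,2^{r(n-1)/2}+m^nr^3)$ trial points.*

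*Proof.* Pass to the limit in the definition of an $\varepsilon$-solution, and sum (15). □

The leading terms in (15) cannot be reduced. In the next theorem, proved in the Appendix, an evaluation returns the subgradient or supergradient of least norm.

**THEOREM 2.** *There are $c,\bar\varepsilon>0$, depending only on $n$, with the following property. Let $0<\varepsilon\le\bar\varepsilon$ and $1\le m\le(36\varepsilon)^{-(n-1)}$. Suppose that a randomized method finds an $\varepsilon$-solution with probability at least $2/3$ for every problem (P) satisfying (i) and (ii). Then on some such problem it uses on average at least $c\sqrt m\,\varepsilon^{-(n-1)/2}$ trial points, and on some such problem at least $c\,m\,\varepsilon^{-(n-1)/2}$ evaluations. This remains true for $f=0$ and a fixed, known $h$.*

Thus Algorithm 1 has optimal order for both counts at once when $\varepsilon$ is small and

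$$m^n\log^2(1/\varepsilon)\le\varepsilon^{-(n-1)/2}. \tag{17}$$

For example, this covers all $m\le\varepsilon^{-1/5}$ once $\varepsilon$ is below a threshold depending only on $n$.

## 6. THE CASE OF A LINEAR OBJECTIVE

When $f$ is linear, neither recursion nor randomization is needed.

**ALGORITHM 2.** Put $g_0=f$, $s=0$ and $\eta=\varepsilon/3$. Compute $Z(0,\eta)$ and evaluate $g$ on it. Construct the set $W$ of Proposition 4 for $Q=B$ and $F=h$. Output a minimizer of $f$ over $W$.

**THEOREM 3.** *Assume (i) and (ii), let $f$ be linear, and let $0<\varepsilon\le\frac12$. The deterministic Algorithm 2 finds an $\varepsilon$-solution. Its worst-case costs obey (15) with $\log(1/\varepsilon)$ in place of $\log^2(1/\varepsilon)$.*

*Proof.* One evaluation determines $f$. By Proposition 4 b), applied to an optimal solution $u$, the set $W$ is nonempty and $\min_Wf\le\alpha+\eta$. By a), $h\le\varepsilon$ and $g\le\varepsilon$ on $W$. The costs are those of Propositions 1 and 4, together with $O(m^{n+1})$ evaluations on $Z(0,\eta)$. □

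## 7. DISCUSSION

1) The methods of [11] start from a polytope containing the optimal solutions. Take for $B$ any cube containing this polytope. By Remark 1, the Consequence of Theorem 1 then gives the convergence asserted in Theorems 2 and 5 of [11], for a different algorithm. It requires no strict concavity, linearity, interior point or essential constraint, and, as in [11], no stability. Like the points $v^k$ of [11], our points need not be exactly feasible.

2) Merging the constraints, as in [11], raises the dimension to $n+1$ and introduces the function $g_1+\dots+g_m$, whose Lipschitz constant may be $m$. Even an optimal bound for one constraint, applied to the merged problem, guarantees only $O((m/\varepsilon)^{n/2})$ trial points. Keeping the constraints apart gives, in the range (17), the exponent $(n-1)/2$ instead of $n/2$ and the factor $\sqrt m$ instead of $m^{n/2}$.

3) Our results measure information. The constants grow quickly with $n$, and we make no claim about the arithmetic cost of choosing the trial points.

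4) Some restriction on $m$ is necessary for the square root law. Take $f=h=0$ and $g_a(x)=3\varepsilon-|x-a|$, where $a$ runs over an $\varepsilon$-net of $B$ with $m=O(\varepsilon^{-n})$ points. Then $g\ge2\varepsilon$ on $B$. Replacing $g_a$ by $\min\{g_a,0\}$ whenever $|a-z|\le3\varepsilon$ makes a given $z\in B$ feasible, and changes the data only within $6\varepsilon$ of $z$. The counting argument of Example 1 below shows that order $\varepsilon^{-n}$ trial points are needed, whereas $\sqrt m\,\varepsilon^{-(n-1)/2}=O(\varepsilon^{-n+1/2})$. We have not determined the exact order for intermediate $m$.

## APPENDIX

### WORST-CASE EXAMPLES

We prove Theorem 2 by the classical device of hiding a local change of the data in one of many disjoint regions (cf. [9]).

Let $d=n-1$, $x=(y,t)\in R^d\times R$ and $H=36n\varepsilon$. Put $\varphi(s)=s^2/2$ for $|s|\le3$, and $\varphi(s)=3|s|-9/2$ otherwise. Let $\Phi(y)=\sum_l\varphi(y_l)$, and let $\Phi_b$ be the tangent affine function of $\Phi$ at $b$. Given convex $3\sqrt d$-Lipschitz functions $u_1,\dots,u_m$ on $R^d$, define

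$$f=0,\qquad h=\frac{\Phi(y)-nt}{4n},\qquad g_i=\frac{nt-u_i(y)+H/2}{4n}.$$

These data satisfy (ii) and have two further properties.

(A) If $z\in[0,1]^d$ and $u_i(z)\ge\Phi(z)+H/2$ for all $i$, then $(z,\Phi(z)/n)$ is feasible.

(B) If $u_i(y)\le\Phi(y)+H/4$ for some $i$, then no point $(y,t)$ is an $\varepsilon$-solution. Indeed, $h+g_i\ge H/(16n)>2\varepsilon$ there.

Suppose that a method has expected cost at most $C$, in the count under consideration, on every problem satisfying (i) and (ii). Interrupt it before its cost exceeds $3C$. By Markov's inequality it still succeeds with probability at least $1/3$. We work with this interrupted method, which can also be run on infeasible data.

**EXAMPLE 1 (trial points).** Put

$$\kappa=\lfloor m^{1/d}\rfloor,\qquad\rho=6\sqrt{\varepsilon/\kappa},\qquad D=\kappa\rho .$$

The bound on $m$ gives $D\le1$, and $H=nD\rho$. For $j=0,\dots,\kappa-1$ let $\varphi_j$ be the piecewise linear interpolant of $\varphi$ at the nodes $j\rho+D\mathbb Z$. For $a\in\{0,\dots,\kappa-1\}^d$ let

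$$u_a(y)=\sum_{l=1}^d\varphi_{a_l}(y_l).$$

These are $\kappa^d\le m$ convex functions. We repeat one of them to obtain exactly $m$.

Since $\varphi'$ is $1$-Lipschitz, $\varphi_j-\varphi\le rD/2$ at distance $r$ from a node of $\varphi_j$. Every real number is within $\rho/2$ of a node of some $\varphi_j$. Hence

$$\min_au_a\le\Phi+dD\rho/4\le\Phi+H/4\quad\text{on }R^d. \tag{18}$$

Fix $z\in[0,1]^d$. For each $a$ let $b$ be a point of $\rho a+D\mathbb Z^d$ with $\|z-b\|_\infty\le D/2$, and put $r=\|z-b\|_1$. The slopes of $\varphi_{a_l}$ on the two sides of $b_l$ are $b_l\pm D/2$. Therefore

$$u_a(y)\ge\Phi_b(y)+\tfrac D2\|y-b\|_1\quad(y\in R^d),\qquad\Phi(z)-\Phi_b(z)=\tfrac12|z-b|^2\le\tfrac14Dr . \tag{19}$$

If $r\ge2H/D$, put $u_a^z=u_a$. Otherwise put $u_a^z=\max\{u_a,\Phi_b+H\}$. In both cases (19) gives $u_a^z(z)\ge\Phi(z)+H/2$. By (A), the problem $(P_z)$ defined by the functions $u_a^z$ is feasible.

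By (19) again, $u_a^z=u_a$ for all $a$ outside

$$V_z=\{y:\|y-z\|_1\le4H/D=4n\rho\}.$$

By (18) and (B), every $\varepsilon$-solution of $(P_z)$ lies in $V_z\times R$.

Let $z$ be uniform on the grid $[0,1]^d\cap9n\rho\,\mathbb Z^d$. The corresponding closed sets $V_z$ are disjoint. As $\kappa\ge m^{1/d}/2$, their number $N$ satisfies

$$N\ge(9n\rho)^{-d}\ge(54\sqrt2\,n)^{-d}\sqrt m\,\varepsilon^{-d/2}.$$

Fix the random choices of the method and run it on the unmodified data. Its trial points and output meet at most $3C+1$ of the sets $V_z\times R$. For every other $z$, the run on $(P_z)$ is identical and fails. Hence $1/3\le(3C+1)/N$. For small $\bar\varepsilon$ we have $N\ge6$, so $C\ge N/18$.

**EXAMPLE 2 (evaluations).** For small $\bar\varepsilon$ we have $H\le1/2$. Now let $z$ range over $[0,1]^d\cap3\sqrt H\,\mathbb Z^d$, a grid of $N\ge(9H)^{-d/2}$ points. The closed balls $V_z$ with centre $z$ and radius $\sqrt{2H}$ are disjoint, and $\Phi_z+H\le\Phi$ outside $V_z$. To an $m\times N$ matrix $M$ of zeros and ones associate

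$$u_i=\max\big(\{\Phi\}\cup\{\Phi_z+H:M_{iz}=1\}\big).$$

An evaluation depends on at most one entry of $M$, and we say that it *reads* this entry. Suppose that $z$ is the only column consisting entirely of ones. Then the problem is feasible by (A), and all its $\varepsilon$-solutions lie in $V_z\times R$ by (B).

Let $M^0$ have exactly one zero in each column, in independent uniformly random rows. Choose $z$ uniformly and independently, and obtain $M^z$ by changing the zero of column $z$ into a one.

Run the method on $M^0$. If at most $m/2$ entries of a column have been read, a new entry of that column is zero with conditional probability at most $2/m$. Such readings reveal at most $6C/m$ zeros on average. At most $6C/m$ columns ever have more than $m/2$ entries read. So on average at most $12C/m$ zeros are read in all.

The runs on $M^0$ and $M^z$ coincide unless the zero of column $z$ is read, and the output on $M^0$ lies in at most one of the sets $V_z\times R$. Hence

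$$\frac13\le\frac{12C/m+1}{N}.$$

For small $\bar\varepsilon$ we have $N\ge6$, so $C\ge mN/72$. Since $H=36n\varepsilon$, this completes the proof of Theorem 2. □
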